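# A Dichotomy for Computing the Universal MAP Estimate from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal maximum a posteriori (MAP) estimation recovers a length-$N$ signal of unknown statistics by minimizing an energy comprised of empirical entropy and squared residual. The annealing algorithm proposed for this task is guaranteed to converge only with unlimited computation. We determine when the minimum energy can be approached cheaply, for i.i.d. Gaussian matrices with a fixed measurement rate, Gaussian noise of known positive variance, and any stationary ergodic source of finite power.

The answer depends on whether side information can lower the minimum mean squared error (MMSE) curve of the source onto the transfer curve of the linear channel. If it can, then one deterministic algorithm, which does not know the source, comes within $o(N)$ of the minimum using an arbitrarily slowly growing number of matrix-vector products. If it cannot, then for all but countably many measurement rates, every algorithm that accesses the matrix through such products needs $\Omega(N/\log N)$ of them.

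The first case contains all rates above the belief propagation threshold. The second contains the rates at which the replica free energy has two local maxima, including those at which message passing attains the MMSE. Where the lower bound applies, annealing at bounded inverse temperature needs $\Omega(\sqrt N/\log^4N)$ sweeps.

## 1 Related Work and Contributions

### 1.1 Related work

A signal of unknown statistics can be estimated from noisy linear measurements by searching for a simple sequence that explains the data. Zhu's dissertation [1, Ch. 5], based on work with Baron and Duarte [2], formulates this search as universal MAP estimation, in the spirit of Donoho's Kolmogorov sampler [3]. The energy is minimized there by an annealed Gibbs sampler, B-MCMC, adapted from Jalali and Weissman [4]. Its guarantee is convergence as the number of sweeps grows at fixed $N$.

Jalali and Poor [5] proved recovery guarantees for exact minimizers of this kind of objective. Jalali [6] linearized the entropy term, and Jalali and Maleki [7] analyzed projected gradient descent for a version that uses the source distribution. Approximate message passing (AMP) with universal denoising [8] is fast, but does not minimize the energy. We know of no earlier efficient algorithm that provably approaches the minimum energy in our setting, and of no lower bound.

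Our proofs build on several existing ideas.

- Gaussian conditioning is the standard tool for AMP [9]. We use an orthogonalized form, as in [10], where it limits first-order estimators. Matrix-vector lower bounds for estimation appear in [11].
- Building a solution from martingale increments is the idea of incremental AMP [12]. Huang, Sellke, and Sun [13] use it to match hardness results for Lipschitz algorithms in projection pursuit.
- Cui, Yu, and Liu [14] sample the posterior of the linear model by stochastic localization, for a known bounded i.i.d. prior. Ghio et al. [15] predict that sampling can meet phase transitions that estimation avoids. A posterior sample does not solve our problem, because its entropy is in general too large.
- We control entropy with the exponential races of Li and El Gamal [16]. Compressing the steps of a diffusion in this way was proposed in [17].
- Matching transfer curves is a design principle for codes decoded by AMP [18]. Our change of measure is a form of planting [19].

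### 1.2 Contributions

Chapter 3 of [1] divides the plane of measurement rate and noise into four regions, according to the shape of a free energy. We connect that diagram to the optimization problem of its Chapter 5.

- We introduce a property of the source and channel, *matchability*. When it holds, the minimum energy can be approached in time nearly linear in the size of the matrix (Theorem 1).
- When it fails, and the rate is outside a countable set, $\Omega(N/\log N)$ matrix-vector products are necessary, whatever the amount of other computation (Theorem 2).
- Region 1 is matchable, and Regions 2 and 3 are not (Proposition 3). In Region 3, AMP attains the MMSE. Hence universal MAP estimation can be harder than optimal estimation.
- We deduce a lower bound for B-MCMC itself (Corollary 4).

**Organization:** Section 2 provides background, Section 3 states the results, Section 4 describes the algorithm, and Section 5 concludes. Proofs appear in the appendices.

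## 2 Background

**Signal and measurement model:** We observe
$$y=Ax+z. \tag{1}$$
The $M\times N$ matrix $A$ has i.i.d. $\mathcal N(0,1/M)$ entries, and $z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$ known. The signal $x=(X_1,\dots,X_N)$ comes from a real stationary ergodic source with $0<\mathbb EX_1^2<\infty$. The three are independent, and $M/N\to\kappa\in(0,\infty)$. Logarithms are natural.

**Universal MAP estimation:** As in [1], the reproduction alphabet $\mathcal R_N$ consists of the multiples of $1/\lceil\log N\rceil$ of magnitude at most a constant times $\lceil\log N\rceil$. The empirical entropy of $w\in\mathcal R_N^N$ is given by
$$NH_q(w)=\min_Q\sum_{i>q}-\log Q(w_i\mid w_{i-q}^{i-1}),$$
where $Q$ ranges over transition kernels. The context depth satisfies $q\to\infty$ and $q\log|\mathcal R_N|=o(\log N)$. The energy and its minimum are
$$\Psi(w)=NH_q(w)+\frac{\|y-Aw\|^2}{2\sigma^2},\qquad \Psi^*=\min_{w\in\mathcal R_N^N}\Psi(w). \tag{2}$$
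We call $w$ an *$\epsilon$-minimizer* if $\Psi(w)\le\Psi^*+\epsilon N$.

**Cost of computation:** An algorithm receives $y$ and a random seed. It accesses $A$ by adaptively chosen *products* $v\mapsto Av$ and $u\mapsto A^\top u$. Reading the whole matrix takes $N$ products.

**Scalar channel:** For a random $Y\in\mathbb R^k$, let $h_\lambda=\lambda Y+B_\lambda$, where $B$ is an independent standard Brownian motion. The value $h_\lambda$ is sufficient for the path up to time $\lambda$. We write $\operatorname{mmse}(Y\mid\cdot)$ for the MMSE per entry.

*Side information* is an increasing family of $\sigma$-fields $\mathcal S_\lambda$ that is, jointly with $Y$, independent of $B$. For one such $\sigma$-field, the I-MMSE relation [20] reads
$$I(Y;h_\lambda\mid\mathcal S)=\frac k2\int_0^\lambda\operatorname{mmse}(Y\mid h_t,\mathcal S)\,dt. \tag{3}$$

Let $X^k=(X_1,\dots,X_k)$ and $\mathcal E_k(\lambda)=\operatorname{mmse}(X^k\mid h_\lambda)$. The *source curve* $\mathcal E(\lambda)$ is the MMSE of one symbol when the entire two-sided process is observed through the scalar channel. By martingale convergence, $\mathcal E_k\ge\mathcal E$ and $\mathcal E_k\to\mathcal E$. Thus $\mathcal E$ is non-increasing and left-continuous, and $\mathcal E(\lambda)\le1/\lambda$.

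**Free energy:** With $\bar\lambda=1/\sigma^2$, define the *channel curve* and the potential on $(0,\bar\lambda]$ by
$$\mathcal C(\lambda)=\kappa\Big(\frac1\lambda-\sigma^2\Big),\qquad \Phi(\lambda)=\frac12\int_0^\lambda\mathcal E+\frac12\int_\lambda^{\bar\lambda}\mathcal C. \tag{4}$$
Up to sign, an additive constant, and a change of variable, $\Phi$ is the single-vector free energy of [1, Ch. 3].

A *fixed point* is a solution of $\mathcal E=\mathcal C$. Because $\mathcal E$ is non-increasing and $\mathcal C$ is continuous, $\lambda_0=\inf\{\lambda:\mathcal E(\lambda)\ge\mathcal C(\lambda)\}$ is a fixed point. We put $\Phi_0=\Phi(\lambda_0)$. We also let $\mathcal M$ equal $\mathcal E$ up to $\lambda_0$ and $\mathcal C$ afterwards, so that $\Phi_0=\frac12\int_0^{\bar\lambda}\mathcal M$.

In the diagram of [1], Region 1 lies above the belief propagation threshold, where the fixed point is unique. In Regions 2 and 3, $\Phi$ has two local minima. In Region 4, at still lower rates, the fixed point is unique again. For i.i.d. sources, the replica formula [21] shows that AMP attains the MMSE in Regions 1, 3, and 4. Our proofs do not use that formula.

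## 3 Performance Regions for Universal MAP Estimation

**Definition 1 (Matchable).** The source is *matchable* at $(\kappa,\sigma)$ if, for every $k$ and $\epsilon>0$, there is side information for $X^k$ with
$$\int_{\lambda_0}^{\bar\lambda}\big|\operatorname{mmse}(X^k\mid h_\lambda,\mathcal S_\lambda)-\mathcal C(\lambda)\big|\,d\lambda\le\epsilon. \tag{5}$$

For an i.i.d. source it suffices to check $k=1$, by taking products.

**Theorem 1.** *Let $T_N\le N$ be any efficiently computable sequence tending to infinity. There is a deterministic algorithm, not depending on the source, that uses at most $T_N$ products and $O(T_NMN)$ operations on real numbers and has the following property. For every matchable source, its output $\widehat w$ satisfies*
$$\frac{\Psi(\widehat w)}N\to\Phi_0+\frac\kappa2\quad\text{and}\quad\frac{\Psi^*}N\to\Phi_0+\frac\kappa2\qquad\text{in probability.}$$
*For a fixed matchable source and fixed $\epsilon>0$, a constant number of products yields an $\epsilon$-minimizer with probability tending to one.*

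The converse excludes the rates at which the two curves merely touch at $\lambda_0$.

**Definition 2 (Regular rate).** The rate $\kappa$ is *regular* if $\lambda_0=\bar\lambda$, or if $\mathcal E>\mathcal C$ at points of $(\lambda_0,\bar\lambda)$ arbitrarily close to $\lambda_0$.

The function $\kappa\mapsto\lambda_0$ is non-decreasing, and each of its continuity points is regular. Hence, for a given source and $\sigma$, all but countably many rates are regular.

**Theorem 2.** *Suppose that $\kappa$ is regular and the source is not matchable. There are $\epsilon>0$ and events $\mathcal T_N$, determined by $(x,A,z)$ and of probability tending to one, with the following property. For all large $N$, the output $\widehat w$ of every randomized algorithm that uses at most $\epsilon N/\log N$ products satisfies*
$$\mathbb P\big(\mathcal T_N\cap\{\widehat w\text{ is an }\epsilon\text{-minimizer}\}\big)\le e^{-\epsilon N}.$$

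Theorems 1 and 2 are proved in Appendices B and C. In Theorem 2 the algorithm may know the source. By a union bound, even $e^{\epsilon N/2}$ restarts with different seeds do not help.

**Proposition 3.**

*(i) The source is matchable if $\mathcal E/\mathcal C$ is non-decreasing on $[\lambda_0,\bar\lambda)$. This holds if the fixed point is unique at rate $\kappa$ and at all larger rates, with either $\sigma^2$ or $\kappa\sigma^2$ held constant.*

*(ii) The source is not matchable if $\mathcal E<\mathcal C$ somewhere in $(\lambda_0,\bar\lambda)$. This holds if $\Phi$ has two strict local minima.*

*(iii) Let the source be i.i.d., and suppose that $\mathcal E(a)>\mathcal C(a)$ and $\mathcal E(b)=\mathcal C(b)$ for some $a<b<\bar\lambda$. Then it is not matchable in a neighborhood of $(\kappa,\sigma)$.*

Part (i) covers Region 1; the second convention is that of [1, Ch. 3]. Part (ii) covers Regions 2 and 3. Part (iii) applies on the boundary between Regions 3 and 4, so uniqueness of the fixed point does not imply matchability.

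For example, an i.i.d. Gaussian source is always matchable. An i.i.d. $\pm1$ source has $\lambda\mathcal E(\lambda)\to0$, so it falls under (ii) whenever $\kappa<\sup_\lambda\lambda\mathcal E(\lambda)$ and $\sigma$ is small.

In each sweep, B-MCMC visits the entries of $w$ in random order and resamples each from the conditional law of $e^{-s\Psi}$, where $s$ is the current inverse temperature. It starts from the quantization of $A^\top y$.

**Corollary 4.** *Under the assumptions of Theorem 2, there is $\epsilon>0$ with the following property. If B-MCMC makes $r$ sweeps at inverse temperatures at most $s$, where $s\ge1$ and $rs\le\sqrt N/\log^4N$, then the probability that it visits an $\epsilon$-minimizer tends to zero.*

Proposition 3 and Corollary 4 are proved in Appendix D.

**Remark 1.** Both theorems remain true, with the same algorithm, if $NH_q$ is replaced by any $\ell\ge0$ satisfying $\sum_we^{-\ell(w)}\le e^{o(N)}$ and $\ell\le NH_q+o(N)$ uniformly. Only these two properties are used. They hold for prefix Kolmogorov complexity in nats, by the two-part Markov code. Thus, for matchable sources, even that uncomputable energy can be minimized to within $o(N)$.

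## 4 The Algorithm

### 4.1 Intuition

AMP finds the posterior mean of $x$, but we need a sequence of low entropy. We obtain one by revealing a fictitious signal gradually.

Each increment $\Delta$ of the estimate adds an error $A\Delta$ to the residual. Multiplying this error by $A^\top$ produces a fresh Gaussian vector, which we use as the noise in the next scalar observation of the fictitious signal. The next increment then cancels part of the error. This cancellation costs entropy, and the trade-off is optimal when the remaining uncertainty follows $\mathcal C$.

### 4.2 Products as scalar channels

Step 0 sets $u_0=y/\|y\|$ and $b_0=\|y\|/\sqrt M$, and obtains $A^\top u_0$. Let $U_j$ and $V_j$ be the spans of the vectors $u_i$ and $v_i$ chosen up to step $j$, with $V_0=\{0\}$. Any algorithm with $T$ products can be run in $T$ further steps of two kinds.

- A *paired step* chooses a unit vector $v_j\perp V_{j-1}$, obtains $Av_j$, writes $P^\perp_{U_{j-1}}Av_j=b_ju_j$ with $b_j>0$ and $\|u_j\|=1$, and obtains $A^\top u_j$.
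- A *single step* chooses a unit vector $u_j\perp U_{j-1}$ and obtains $A^\top u_j$.

Define the *field* $g_j=\sqrt M\,P^\perp_{V_j}A^\top u_j$. Then $A^\top u_j=b_jv_j+g_j/\sqrt M$, with the first term present only in paired steps, and $AV_j\subset U_j$. Hence the seed and the variables $(b_j,u_j,g_j)$ determine the transcript.

Let $\mathbb P_w$ be the law under which the signal is the fixed vector $w$, and put
$$\tau_j(w)^2=\sigma^2+\operatorname{dist}(w,V_j)^2/M.$$

**Lemma 1.** *Write $\tau_j=\tau_j(w)$ and $w_j^\perp=P^\perp_{V_j}w$. Let $a_0=1/\tau_0$, let $a_j=-\langle v_j,w\rangle/(\sqrt M\tau_{j-1}\tau_j)$ in paired steps, and let $a_j=0$ in single steps. Then $\sum_{i\le j}a_i^2=\tau_j^{-2}$. Under $\mathbb P_w$, given the past,*
$$g_j=\beta_ja_jw_j^\perp+\zeta_j,\qquad \zeta_j\sim\mathcal N\Big(0,\;P^\perp_{V_j}-\frac{w_j^\perp(w_j^\perp)^\top}{M\tau_j^2}\Big). \tag{6}$$
*In single steps $\beta_j=1$. Otherwise $M\beta_j^2\sim\chi^2_{M-j}$, the vector $u_j$ is uniform on the unit sphere of $U_{j-1}^\perp$, and $\beta_j,u_j,\zeta_j$ are independent. Moreover, $b_0=\beta_0\tau_0$ and $b_j=\beta_j\tau_j/\tau_{j-1}$.*

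### 4.3 Programs

Fix $k$ and $L$. Cut $\{1,\dots,N\}$ into $L$ equal *segments*, and each segment into $k$ equal pieces. Tile the $r$-th piece by *blocks* of length $k$ that start at positions congruent to $r$ modulo $k$. This leaves $O(1)$ entries uncovered. The *tag* of a block is the index of its segment.

A *program* consists of $k$, $L$, and $\mathbb R^k$-valued step functions $f_1,\dots,f_T,f$, with rational values on finitely many rational boxes and zero elsewhere. In step $j$ it applies $f_j$ to the tag and the fields $g_0,\dots,g_{j-1}$ in each block. It orthonormalizes the resulting vector against $V_{j-1}$ and makes a paired step. Finally, it applies $f$ to the tag and all fields in each block, and rounds to $\mathcal R_N$. Uncovered entries are set to zero.

To describe a program in the limit, write $X=X^k$ and $\langle Y,Y'\rangle_k=\mathbb E[Y\cdot Y']/k$. Let the tag be uniform and independent of $X$, and let $\Xi_0,\Xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^k$.

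Put $F_j=f_j(\text{tag},G_0,\dots,G_{j-1})$, and let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of the $F_j$. Let $X_j^\perp$ be the part of $X$ orthogonal to $\phi_1,\dots,\phi_j$, and define
$$\tau_j^2=\sigma^2+\frac{\|X_j^\perp\|_k^2}\kappa,\qquad a_0=\frac1{\tau_0},\qquad a_j=-\frac{\langle X,\phi_j\rangle_k}{\sqrt\kappa\,\tau_{j-1}\tau_j},\qquad G_j=a_jX_j^\perp+\Xi_j. \tag{7}$$
The difference $X-X_j^\perp$ is a function of the tag and the earlier fields. Hence, given the tag, observing $G_0,\dots,G_j$ is equivalent to observing $h_\lambda$ with $\lambda=\tau_j^{-2}$.

For a random $W\in\mathbb R^k$, define
$$\begin{aligned}\operatorname{Res}(W)={}&\Big(\sqrt\kappa\,\tau_0-\frac{\langle G_0,W\rangle_k}{\sqrt\kappa}\Big)^2+\sum_{j=1}^T\Big(\frac{\tau_j}{\tau_{j-1}}\langle\phi_j,W\rangle_k+\frac{\langle G_j,W\rangle_k}{\sqrt\kappa}\Big)^2\\&+\operatorname{dist}_k\big(W,\operatorname{span}(\phi_1,\dots,\phi_T)\big)^2.\end{aligned} \tag{8}$$
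Substituting (7) shows that, for $W=X$, the $j$-th square equals $\kappa\sigma^4a_j^2$, for $0\le j\le T$.

**Lemma 2.** *(a) Suppose that the $F_j$ are linearly independent, and let $W=f(\mathrm{tag},G_0,\dots,G_T)$. The following hold in probability.*

- *The empirical law over blocks of $(\mathrm{tag},x,g_0,\dots,g_T)$ converges in the Wasserstein distance $W_2$ to the law of $(\mathrm{tag},X,G_0,\dots,G_T)$.*
- *$\|P_{U_T}z\|^2/N\to\kappa\sigma^4/\tau_T^2$.*
- *The output $w$ satisfies $\Psi(w)/N\le H(W\mid\mathrm{tag})/k+\operatorname{Res}(W)/(2\sigma^2)+o(1)$.*

*The first statement also holds for any finite-valued tags, independent of $(A,z)$, whose joint empirical law with the blocks of $x$ converges.*

*(b) An* ideal program *may use arbitrary square-integrable maps and any finite-valued output, and omits linearly dependent steps. Its tag is finite-valued, or is an independent uniform $\omega\in[0,1]$. Its variables in (7), its output, and $H(W\mid\mathrm{tag})$ are limits of those of programs.*

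### 4.4 The two phases

We construct an ideal program for a matchable source. The tag $\omega$ supplies all auxiliary randomness.

**Phase 1 (estimation):** Take $F_j=\mathbb E[X\mid G_0,\dots,G_{j-1}]$. Then $\lambda^{(j)}=\tau_j^{-2}$ obeys
$$\mathcal C(\lambda^{(0)})=\mathbb EX_1^2,\qquad \mathcal C(\lambda^{(j)})=\mathcal E_k(\lambda^{(j-1)}),$$
and increases to the smallest solution of $\mathcal E_k=\mathcal C$.

That solution is at most $\lambda_0$, and tends to $\lambda_0$ as $k\to\infty$. Indeed, a limit point $\lambda$ satisfies $\mathcal E(t)\ge\mathcal C(\lambda)$ for all $t<\lambda$, and $\mathcal E$ is left-continuous.

We stop after $K=K(k)$ steps, chosen so that $\mu_0:=\lambda^{(K)}\to\lambda_0$. Let $h_{\mu_0}$ be the resulting scalar observation of $X$.

**Phase 2 (rounding):** Fix $J$, with $J=1$ if $\lambda_0=\bar\lambda$. Put $\delta=(\bar\lambda-\mu_0)/J$ and $\mu_j=\mu_0+j\delta$. Take side information satisfying (5) with $\epsilon=1/k$.

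For $1\le j<J$, choose a finite-valued $\mathcal S_{\mu_j}$-measurable $S_j$ such that
$$D_j:=\operatorname{mmse}(X\mid h_{\mu_j},S_{\le j})\le\operatorname{mmse}(X\mid h_{\mu_j},\mathcal S_{\mu_j})+1/k.$$
Let $S_J$ be a fine finite quantization of $X$, and define $D_0$ and $D_J$ in the same way. We call the joint law of $X$, the $h_{\mu_j}$, and the $S_j$ the *reference law*. Let $m_j$ be its posterior mean function given $(h_{\mu_j},S_{\le j})$.

The program does not know $X$, so it generates fictitious observations. Round $j=1,\dots,J$ proceeds as follows.

1. Draw $W_j'$ from the reference posterior of $X$ given $(h_{\mu_{j-1}},S_{<j})$.
2. Set $h_{\mu_j}=h_{\mu_{j-1}}+\delta W_j'+\sqrt\delta\,\Gamma_j$. Here $\Gamma_1$ is a standard Gaussian vector generated from $\omega$, and $\Gamma_j=-G_{K+j-1}$ for $j\ge2$.
3. Draw $S_j$ from its reference law given $(h_{\mu_j},S_{<j})$. Do so by the race of Lemma A.3, ranked by the reference law of $S_j$ given $S_{<j}$.
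4. If $j<J$, make a step with $F_{K+j}=\Delta_j:=m_j-m_{j-1}$.

The output is $S_J$.

**Lemma 3.** *For a matchable source and any $\epsilon>0$, the parameters can be chosen so that $H(S_J\mid\omega)/k\le\Phi_0+\epsilon$ and $\operatorname{Res}(S_J)\le\kappa\sigma^2+\epsilon$.*

**The universal algorithm:** There are countably many programs. List them, and run the longest initial part of the list whose total description length and number of products, including evaluations of $\Psi$, are at most $T_N$. Return the output of least energy.

**Remark 2.** The required program can be very large, and we give no rate of convergence. Theorem 1 is a statement about asymptotic complexity, not a practical implementation.

## 5 Conclusion

For Gaussian matrices and regular rates, approaching the minimum universal MAP energy takes either a constant number of products or $\Omega(N/\log N)$ of them. Matchability decides which. The problem is easy above the belief propagation threshold, and it stays hard in Region 3, where estimation has become easy again.

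Several questions remain. We have no closed form for matchability throughout Region 4. Theorem 2 bounds access to the matrix and is not a superpolynomial bound on running time. Finally, we do not know whether B-MCMC itself is fast for matchable sources.

## Appendix A: Auxiliary Results

**Lemma A.1 (Continuity; compare [22]).** *Let $(Y,Y',\mathcal S)$ be independent of the noise, with $\|Y-Y'\|_k\le\eta$. Let $h$ and $h'$ be the scalar observations of $Y$ and $Y'$. Then*
$$|I(Y;h_\lambda\mid\mathcal S)-I(Y';h'_\lambda\mid\mathcal S)|\le k\sqrt\lambda\,\eta,$$
$$\operatorname{mmse}(Y'\mid h'_{\lambda+\delta},\mathcal S)\le\operatorname{mmse}(Y\mid h_\lambda,\mathcal S)+4\eta\sqrt{\lambda+\delta}/\delta.$$

*Proof.* Let $Y_s=Y+s(Y'-Y)$, and let $\Xi$ be standard Gaussian. The derivative in $s$ of the conditional differential entropy of $\sqrt\lambda Y_s+\Xi$ is $-\sqrt\lambda\,\mathbb E[\text{score}\cdot(Y'-Y)]$. The score has second moment at most $k$, which gives the first bound. For the second, compare the increments of (3) over $[\lambda,\lambda+\delta]$. ∎

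In particular, quantizing the source with root mean square error $\eta$ changes $I(x;y\mid A)$ by $O(\eta N)$.

**Lemma A.2 (Chain rule).** *Let $S_1,\dots,S_J$ be finite-valued and, jointly with $Y$, independent of the noise. For $0=t_0<t_1<\dots<t_J$,*
$$\sum_jI(S_j;h_{t_j}\mid S_{<j})=\frac k2\sum_j\int_{t_{j-1}}^{t_j}\operatorname{mmse}(Y\mid h_t,S_{<j})\,dt-I(Y;h_{t_J}\mid S_{\le J}).$$

*Proof.* The $j$-th term on the left is $I(Y;h_{t_j}\mid S_{<j})-I(Y;h_{t_j}\mid S_{\le j})$. Regroup the sum and apply (3). ∎

**Lemma A.3 (Race [16]).** *Let $Q\ll P$ be laws on a finite set, and let $e_v$ be i.i.d. standard exponentials. Rank the support of $P$ by $e_v/P(v)$, and put*
$$\ell(v)=(1+k^{-1/2})\log\operatorname{rank}(v)+\log(1+\sqrt k).$$
*Then $\sum_ve^{-\ell(v)}\le1$. The minimizer $v^*$ of $e_v/Q(v)$ has law $Q$, and*
$$\mathbb E\,\ell(v^*)\le(1+k^{-1/2})\operatorname{KL}(Q\|P)+\log(8k).$$

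*Proof.* The first claim is an integral comparison, and the law of $v^*$ is standard. Given $v^*=v$, we have $e_v=Q(v)t$ and $e_u=Q(u)t+e_u'$ for $u\ne v$, with $t$ and the $e'_u$ independent standard exponentials. So $u$ precedes $v$ with probability at most $P(u)Q(v)/P(v)$. Hence the expected rank is at most $1+Q(v)/P(v)$. By Jensen's inequality,
$$\mathbb E\log\operatorname{rank}(v^*)\le\operatorname{KL}(Q\|P)+\mathbb E_Q\log(1+P/Q)\le\operatorname{KL}(Q\|P)+\log2.\qquad∎$$

**Lemma A.4 (Blocks).** *Fix $k$ and $L$.*

*(a) The empirical law of the segment index and the block of $x$ converges almost surely in $W_2$ to the product of the uniform law and the law of $X^k$.*

*(b) Fix a finite alphabet $\mathcal X$, and let $\widehat H(w)$ be the empirical conditional entropy of a block of $w$ given its segment. Then $H_q(w)\le\widehat H(w)/k+o(1)$, uniformly over $w\in\mathcal X^N$.*

*Proof.* (a) Apply the ergodic theorem for the $k$-th power of the shift in each piece. Averaging over the $k$ phases gives a shift-invariant limit, which is the expectation by ergodicity.

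(b) We have $H_q\le H_r$ for $r\le q$. Fix $r$ and pass to a subsequence along which empirical laws converge. The limit is stationary, so $\lim H_r$ is at most $1/(r+1)$ times the entropy of a random window of length $r+1$. Condition on the segment of the window and on its offset from the block boundaries. This bounds the window entropy by
$$\log(Lk)+2k\log|\mathcal X|+(r+1)\lim\widehat H/k.$$
Let $r\to\infty$. ∎

For large $N$, rounding a fixed finite alphabet to $\mathcal R_N$ is injective and moves a sequence by $o(\sqrt N)$. We therefore ignore this rounding.

Let $Z=\int e^{-\|y-Ax'\|^2/(2\sigma^2)}\,\mathbb P(dx')$ be the partition function of the true source. Then $\mathbb E[-\log Z]=I(x;y\mid A)+M/2$. The density of $\mathbb P_w$ with respect to the true law of $(A,y)$ is $e^{-\|y-Aw\|^2/(2\sigma^2)}/Z$. Hence, for events $\mathcal B_w$ determined by $(A,y)$ and the seed,
$$\sum_w\mathbb E\big[Z^{-1}e^{-\Psi(w)}\mathbf 1_{\mathcal B_w}\big]=\sum_we^{-NH_q(w)}\,\mathbb P_w(\mathcal B_w)\le e^{o(N)}\max_w\mathbb P_w(\mathcal B_w). \tag{9}$$
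The last step sums over initial contexts and tables of counts, which gives $\sum_we^{-NH_q(w)}\le|\mathcal R_N|^q(N+1)^{|\mathcal R_N|^{q+1}}=e^{o(N)}$.

**Lemma A.5 (Minimum energy).** *For every source, $\mathbb E|\Psi^*+\log Z|=o(N)$.*

*Proof.* By (9) and Jensen's inequality, $\mathbb E(-\log Z-\Psi^*)_+=o(N)$. It remains to show that $\mathbb E\Psi^*\le I(x;y\mid A)+M/2+o(N)$.

The quantity $\sqrt{\Psi^*}$ is Lipschitz in $y$. By this fact and Lemma A.1, we may assume that the source has a finite alphabet. Let $P_k$ be the law of $X^k$, and let $\bar H$ be the entropy rate.

Give each block $i$ an independent race ranked by $P_k$, with ranking $c_i$ and lengths $\ell_{c_i}$. Use the races to sample the blocks of $w$ successively from the posterior of $x$ given $(A,y)$. The expected divergences from $P_k$ sum to
$$I(x;y\mid A)+N\big(H(X^k)/k-\bar H\big)+o(N).$$
Also $\mathbb E\|y-Aw\|^2=M\sigma^2+o(N)$. Define
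$$\mathcal V(x,c)=\mathbb E_{A,z}\min_w\Big[\sum_i\ell_{c_i}(w_i)+\frac{\|A(x-w)+z\|^2}{2\sigma^2}\Big],$$
where $w_i$ is the $i$-th block and ranges over the support of $P_k$. Lemma A.3 gives
$$\mathbb E\,\mathcal V(x,c)\le I(x;y\mid A)+M/2+\epsilon_kN+o(N),\qquad\epsilon_k\to0.$$

The function $\mathcal V$ is invariant under simultaneous permutations of the blocks of $x$ and $c$. Changing a fraction $\alpha$ of them changes it by $O_k(\sqrt\alpha N)$. So, up to $o(N)$, it is a continuous function of the joint type of $(x_i,c_i)$.

There are finitely many rankings. For large $L$, choose a deterministic $c'$, constant on segments, whose frequencies are close to the law of $c_i$. By Lemma A.4(a), the joint types of $(x,c)$ and $(x,c')$ are close. By Lemma A.4(b) and the Kraft inequality, $NH_q(w)\le\sum_i\ell_{c_i'}(w_i)+o(N)$. Thus $\mathbb E\Psi^*\le\mathbb E\mathcal V(x,c')+o(N)$. Let $L\to\infty$ and then $k\to\infty$. ∎

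## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 1

The matrix $\bar A=[A,\;z/(\sigma\sqrt M)]$ has i.i.d. $\mathcal N(0,1/M)$ entries, and $y=\bar A\bar w$ for $\bar w=(w,\sigma\sqrt M)$. Put $\bar V_j=V_j+\mathbb R\bar w$. Then $\bar A\bar V_j\subset U_j$.

Reveal the full vectors $\bar A^\top u_j$. By Gaussian conditioning and induction, $P^\perp_{U_j}\bar AP^\perp_{\bar V_j}$ keeps its unconditional law given the first $j$ steps.

We have $\|P^\perp_{V_j}\bar w\|^2=M\tau_j^2$. In a paired step, direct calculation gives $a_j^2=\tau_j^{-2}-\tau_{j-1}^{-2}$ and
$$P^\perp_{\bar V_{j-1}}v_j=\frac{\tau_j}{\tau_{j-1}}e_j,\qquad e_j=\frac{\tau_j}{\tau_{j-1}}v_j+\frac{a_j}{\sqrt M}P^\perp_{V_j}\bar w,\qquad\|e_j\|=1.$$
Put also $e_0=a_0\bar w/\sqrt M$. The fresh Gaussian vector $P^\perp_{U_{j-1}}\bar Ae_j$ equals $\beta_ju_j$, with the stated laws. Moreover,
$$\bar A^\top u_j=\beta_je_j+M^{-1/2}P^\perp_{\bar V_j}\xi_j \tag{10}$$
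for an independent standard Gaussian $\xi_j\in\mathbb R^{N+1}$. In a single step the first term is absent. Projecting the first $N$ coordinates away from $V_j$ gives (6). ∎

### B.2 Proof of Lemma 2

(a) In (6), $\beta_j\to1$, and $\zeta_j$ differs from a fresh standard Gaussian vector by a vector of norm $O_P(1)$. The step functions are bounded and almost everywhere continuous, and the fields in (7) have densities. The first statement follows by induction from Lemma A.4(a) and the law of large numbers.

The last coordinate of (10) gives $\langle u_j,z\rangle=\sqrt M\sigma^2\beta_ja_j+O_P(1)$, which proves the second statement.

For the third, expand $y-Aw$ along the $u_j$, using $y=\sqrt Mb_0u_0$ and $A^\top u_j=b_jv_j+g_j/\sqrt M$. This yields the squares in (8). The remaining component is $-P^\perp_{U_T}\bar AP^\perp_{\bar V_T}(w,0)$. Its norm is at most $(1+o_P(1))\operatorname{dist}(w,V_T)$, because $w$ is determined by the transcript. Lemma A.4(b) bounds the entropy.

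(b) Replace $\omega$ by its dyadic segment. Martingale convergence controls the conditional entropy of the finite-valued output. Approximate the maps by step functions, beginning with the output map and working backwards. A map already chosen is bounded and almost everywhere continuous, so sufficiently accurate approximation of the earlier maps changes its value arbitrarily little in $L^2$. The coefficients in (7) are continuous when the $F_j$ are linearly independent. ∎

### B.3 Proof of Lemma 3

Fix $J$. Monotone functions that converge in $L^1$ to a continuous function converge locally uniformly in the interior. Hence, as $k\to\infty$,
$$D_j-\mathcal C(\mu_j)\to0\qquad(0\le j<J). \tag{11}$$

**The fictitious observations have the reference law.** Let $\mathcal F_j$ be generated by $X$, $G_0,\dots,G_K$, and the variables used in rounds $1,\dots,j$.

Suppose that $\Gamma_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$, as is true for $j=1$. Then, given $\mathcal F_{j-1}$, round $j$ follows the reference transition kernel. So $\mathbb E[\Delta_j\mid\mathcal F_{j-1}]=0$ and $\|\Delta_j\|_k^2=D_{j-1}-D_j$. By (11), this norm is positive for $j<J$ and large $k$.

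It follows that $\Delta_j$ is orthogonal to $X$ and to all earlier queries. Therefore $a_{K+j}=0$, and $\Gamma_{j+1}=-\Xi_{K+j}$ is independent of $\mathcal F_j$. This completes the induction.

After round $J$, draw $W$ from the reference posterior. Then $W$ and the observations have the reference law, and $S_J$ is the quantization of $W$. Also $\mathbb E[W\mid\mathcal F_j]=m_j$, and $(W,G_0,\dots,G_K)$ has the law of $(X,G_0,\dots,G_K)$.

**Entropy.** The race of round $j$ is determined by $\omega$ and is independent of $(h_{\mu_j},S_{<j})$. Lemmas A.3 and A.2 give
$$\begin{aligned}\frac{H(S_J\mid\omega)}k&\le\frac1k\sum_jH(S_j\mid S_{<j},\omega)\\&\le(1+k^{-1/2})\Big(\frac12\int_0^{\mu_0}\mathcal E_k+\frac\delta2\sum_{j<J}D_j\Big)+\frac{J\log(8k)}k.\end{aligned}$$
By (11), the limit as $k\to\infty$ is $\Phi_0+O(1/J)$.

**Residual.** In $\operatorname{Res}(W)$, the squares of Phase 1 are the same as for $X$, and sum to $\kappa\sigma^4\mu_0$.

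For Phase 2, consider the innovation
$$\widetilde\Gamma_j=\frac{h_{\mu_j}-h_{\mu_{j-1}}-\delta m_{j-1}}{\sqrt\delta}=\Gamma_j+\sqrt\delta\,(W_j'-m_{j-1}).$$
Under the reference law, $\langle\widetilde\Gamma_j,\Delta_j\rangle_k=\langle\widetilde\Gamma_j,W-m_{j-1}\rangle_k=\sqrt\delta D_{j-1}$. Since $\langle\Gamma_j,W\rangle_k=\langle\Gamma_j,\Delta_j\rangle_k$, the Cauchy–Schwarz inequality gives
$$\big|\langle\Gamma_j,W\rangle_k-\sqrt\delta D_{j-1}\big|\le\sqrt{\delta D_{j-1}}\,\|\Delta_j\|_k.$$

In the limit $k\to\infty$, every $\|\Delta_j\|_k^2$ is $O(\delta)$, including $\|\Delta_J\|_k^2\le D_{J-1}$. The square belonging to step $K+j$ therefore becomes
$$\Big(\sqrt{D_{j-1}-D_j}-\sqrt{\delta/\kappa}\,D_j+O(\delta)\Big)^2=\Big(\frac{\sqrt{\kappa\delta}}{\mu_j}-\sqrt{\kappa\delta}\Big(\frac1{\mu_j}-\sigma^2\Big)+O(\delta)\Big)^2,$$
which is $\kappa\sigma^4\delta+O(\delta^{3/2})$.

The distance term is at most $D_{J-1}+\|m_0-F_K\|_k^2$, whose limit is $O(\delta)$. Altogether,
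$$\limsup_k\operatorname{Res}(W)\le\kappa\sigma^4\lambda_0+\kappa\sigma^4(\bar\lambda-\lambda_0)+O(J^{-1/2})=\kappa\sigma^2+O(J^{-1/2}).$$
If $\lambda_0=\bar\lambda$, the error terms vanish already for $J=1$.

None of these bounds depends on the quantizer, and $\sqrt{\operatorname{Res}}$ is Lipschitz in $W$. Choose $J$, then $k$, then a sufficiently fine quantizer. ∎

### B.4 The matching lower bound

**Lemma B.1.** *For a matchable source, $\liminf I(x;y\mid A)/N\ge\Phi_0$.*

*Proof.* Fix a small $\gamma>0$. For each $k$, take side information satisfying (5) with $\epsilon=1/k$, and make it trivial up to time $\lambda_0$. In addition, reveal $X^k$ at time zero with probability $\gamma$. The resulting MMSE curves converge to $(1-\gamma)\mathcal M$ on $(0,\bar\lambda)\setminus\{\lambda_0\}$.

Since $\mathcal M\le\mathcal C$, we can choose continuity points $t_1<\dots<t_J$ of $\mathcal M$ in this set with
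$$\mathcal C(t_1)>\mathbb EX_1^2,\qquad t_J>\bar\lambda-\gamma,\qquad(1-\gamma)\mathcal M(t_j)<\mathcal C(t_{j+1}).$$

Quantize the source to a finite alphabet with error $\eta$, and mark the quantized objects by primes. By Lemma A.1, for small $\eta$ and all large $k$, the curve $e'(t)=\operatorname{mmse}(X'\mid h'_t,\mathcal S_t)$ satisfies
$$e'(t_j)<\mathcal C(t_{j+1}),\qquad\frac12\int_0^{t_J}e'\ge\Phi_0-O(\gamma).$$
For $j<J$, choose finite-valued $\mathcal S_{t_j}$-measurable $S_j$ that preserve the strict inequalities. Let $S_J=X'$. Generate these variables independently in each of the $n$ blocks of $x'$, conditionally on that block, and call the resulting arrays $\mathbf S_j$.

Consider the ideal program with these tags and $F_j=\mathbb E[X'\mid S_{\le j},G_{<j}]$. By induction, $\tau_{j-1}^{-2}\ge t_j$. The fields $G_{<j}$ use only the tags $S_{<j}$.

Apply Lemma 2 with a fine quantization of these fields as output. Subadditivity and concavity of conditional entropy give
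$$H(\mathbf S_j\mid\mathbf S_{<j},y',A)\le nH(S_j\mid S_{<j},h'_{t_j})+o(N).$$
On the other hand, $H(\mathbf S_{\le J})=nH(S_{\le J})-\epsilon_kN+o(N)$, where $\epsilon_k=H(X')/k-\bar H'\to0$. Using Lemma A.2,
$$\frac{I(x';y'\mid A)}N\ge\frac1k\sum_jI(S_j;h'_{t_j}\mid S_{<j})-\epsilon_k-o(1)\ge\frac12\int_0^{t_J}e'-\epsilon_k-o(1).$$
Let $k\to\infty$, $\eta\to0$, and $\gamma\to0$, in this order. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, for every $\epsilon>0$ some fixed program has energy at most $N(\Phi_0+\kappa/2+\epsilon)$ with probability tending to one. The universal algorithm eventually runs this program. Its cost is as stated, because a product takes $O(MN)$ operations and $H_q$ takes $O(Nq)$.

Lemmas A.5 and B.1 give $\liminf\mathbb E\Psi^*/N\ge\Phi_0+\kappa/2$. The variables $\Psi^*/N\le\|y\|^2/(2\sigma^2N)$ are uniformly integrable. Together with $\Psi^*\le\Psi(\widehat w)$, this proves both limits. ∎

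## Appendix C: Proof of Theorem 2

The idea is that the outputs of a successful algorithm form a code that the same algorithm can decode. The MMSE curve of this code must then equal $\mathcal M$, which provides the side information in Definition 1.

### C.1 Decoding implies denoising

**Lemma C.1.** *Fix $\lambda<\bar\lambda$ and a sequence of algorithms with $T=o(N/\log N)$ steps. Let $w$ be a random vector such that, uniformly on its support,*
$$\|w\|=O(\sqrt N),\qquad p(w):=\mathbb P_w\big(\tau_T(w)^{-2}>\lambda\big)\ge e^{-o(N)}.$$
*Then $\limsup\operatorname{mmse}(w\mid h_{\lambda'})\le\mathcal C(\lambda)$ for every $\lambda'>\lambda$.*

*Proof.* Fix $\delta>0$.

**Simulation.** Given the scalar path up to time $\lambda+\delta$, we run the algorithm with simulated answers. In each step, draw $\widehat a_j$ uniformly from $[-C,C]$, for a large constant $C$. Where needed, draw $b_j$ uniformly from $[0,C]$ and $u_j$ uniformly from its sphere. Set
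$$g_j=P^\perp_{V_j}(\widehat a_jw+\xi_j),$$
with $\xi_j$ standard Gaussian. This uses a fresh stretch of length $\widehat a_j^2$ of the path. Stop when the path or the algorithm ends. Return the span $\widehat V$ of all the $v_j$ chosen, including a pending one.

Compare this with the true process under $\mathbb P_w$, to which we adjoin variables $\widehat a_j$ uniform within $1/N$ of $\beta_ja_j$. Let $j^*$ be the first step with $\tau_{j^*}^{-2}>\lambda$. The space $V_{j^*}$ is determined by the earlier steps.

Outside probability $e^{-cN}$, all $\beta_j^2\le1+\delta/(2\lambda)$. Then $\sum_{j<j^*}\widehat a_j^2\le\lambda+\delta$ by Lemma 1. On this event, for $j<j^*$, the ratios of true to simulated conditional densities are bounded as follows.

- For $b_j$ the ratio is $O(\sqrt N)$, and for $\widehat a_j$ it is $O(N)$.
- For $g_j$ it is $O(1)$. The two Gaussian laws differ only along $w_j^\perp$. There the means differ by $O(N^{-1/2})$, the simulated variance is $1$, and the true variance $\sigma^2/\tau_j^2$ lies in a fixed compact subinterval of $(0,1)$.

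Hence $\operatorname{dist}(w,\widehat V)^2\le M(1/\lambda-\sigma^2)$ with probability at least $N^{-2(T+1)}(p(w)-e^{-cN})=e^{-o(N)}$.

Choose a random point of a $\sqrt{\delta N}$-net of a ball of radius $O(\sqrt N)$ in $\widehat V$. The net has $e^{O(T)}$ points. We obtain a randomized estimator from $h_{\lambda+\delta}$ whose squared error is at most $N(\mathcal C(\lambda)+2\delta)$ with probability $e^{-o(N)}$.

**Amplification.** Fix $w$. Let $f\in[0,1]$ be the success probability given $h_{\lambda+\delta}$, and let $\bar f=\mathbb E[f\mid h_{\lambda+2\delta}]$. The two noises have correlation $\rho<1$.

Borell's reverse hypercontractive inequality [23] states that $\|\bar f\|_{-s}\ge\|f\|_s$ for $s=(1-\rho^2)/(1+\rho^2)$. Thus $\mathbb E\bar f^{-s}\le1/\mathbb Ef$. So $\bar f\ge e^{-o(N)}$ with probability tending to one, uniformly in $w$.

The law of $h_{\lambda+\delta}$ given $h_{\lambda+2\delta}$ does not depend on $w$. By resampling it, we produce from $h_{\lambda+2\delta}$ a list of $e^{o(N)}$ estimates that contains a successful one with probability tending to one. Add the zero vector to the list.

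**Selection.** Let $\mathcal G$ be generated by $h_{\lambda+2\delta}$ and the list, and let $i^*$ index the estimate closest to $w$. By (3),
$$\begin{aligned}\frac{\delta N}2\operatorname{mmse}(w\mid h_{\lambda+3\delta})&\le I(w;h_{\lambda+3\delta}\mid\mathcal G)\\&\le H(i^*)+I(w;h_{\lambda+3\delta}\mid\mathcal G,i^*)\le\frac{\delta N}2\big(\mathcal C(\lambda)+2\delta\big)+o(N).\end{aligned}$$
Since $\delta$ is arbitrary, the lemma follows. ∎

### C.2 Typical instances

By diagonalization, choose events $\mathcal T_N$ of probability tending to one on which each of the following countably many statements holds uniformly.

- **(T1)** $\|A\|=O(1)$, $\|y\|^2/M\to\sigma^2+\mathbb EX_1^2/\kappa$, and $\Psi^*\le-\log Z+o(N)$.
- **(T2)** For each $k$, the empirical law of the length-$k$ windows of $x$ converges in $W_2$ to the law of $X^k$.
- **(T3)** The conclusions of Lemma 2(a) hold for each program to which it applies.
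- **(T4)** For each rational $\Lambda$, $N^{-1}\operatorname{KL}(\mathbb P_{h_\Lambda\mid x}\|\mathbb P_{h_\Lambda})\to\frac12\int_0^\Lambda\mathcal E$.

For (T4) we use Barron's theorem [24]. For a stationary ergodic process with densities and finite differential entropy rate, $-N^{-1}$ times the log density converges to that rate in $L^1$. Apply it to $h_\Lambda$, and take conditional expectations given $x$.

Call a sequence of laws *admissible* if it is obtained by conditioning $\mathbb P$ on subevents of $\mathcal T_N$ of probability at least $e^{-o(N)}$. These subevents may depend on the seed. Primes denote quantities computed under such a law.

**Lemma C.2.** *Let $\mathbb P'$ be admissible.*

*(a) $\operatorname{mmse}'(x\mid h_t)\to\mathcal E(t)$ in $L^1$ on bounded intervals.*

*(b) If $\kappa$ is regular and $\lambda_0<\bar\lambda$, then $\mathbb P'(\tau_T(x)^{-2}>\lambda)\to0$ for every $\lambda>\lambda_0$ and all algorithms with $T=o(N/\log N)$ steps.*

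*Proof.* (a) By (T2), bounded continuous window estimators give $\limsup\operatorname{mmse}'(x\mid h_t)\le\mathcal E(t)$. By (T4),
$$I'(x;h_\Lambda)=\mathbb E'\operatorname{KL}(\mathbb P_{h_\Lambda\mid x}\|\mathbb P_{h_\Lambda})-\operatorname{KL}(\mathbb P'_{h_\Lambda}\|\mathbb P_{h_\Lambda})\ge\frac N2\int_0^\Lambda\mathcal E-o(N).$$
Combine the two bounds using (3).

(b) By regularity, after decreasing $\lambda$ we may find $\lambda'\in(\lambda,\bar\lambda)$ with $\mathcal E(\lambda')>\mathcal C(\lambda)$. Suppose that the claim fails along a subsequence. Conditioning on $\tau_T(x)^{-2}>\lambda$ gives another admissible law.

For every $\alpha$, we have $\mathbb P(\tau_T(x)^{-2}>\lambda,\ p(x)\le\alpha)\le\alpha$. So we may condition further on $p(x)\ge e^{-o(N)}$ and remain admissible. Lemma C.1 now bounds the MMSE by $\mathcal C(\lambda)+o(1)$ on $(\lambda,\lambda')$, which contradicts (a). ∎

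### C.3 Proof of the theorem

Non-matchability implies $\lambda_0<\bar\lambda$. Suppose that the theorem fails. Along a subsequence there are algorithms with $o(N/\log N)$ steps such that
$$\mathbb P\big(\mathcal T_N\cap\{\Psi(\widehat w)\le\Psi^*+o(N)\}\big)\ge e^{-o(N)}.$$
Let $\mathbb P'$ be conditioned on this event. Append a last step that queries $\widehat w$, so that $\widehat w\in V_T$.

**Step 1: The output looks like the source.** Under $\mathbb P'$ we have $Z^{-1}e^{-\Psi(\widehat w)}\ge e^{-o(N)}$. Thus (9) gives, for each fixed $c>0$,
$$\max_w\mathbb P_w(\mathcal B_w)\le e^{-cN}\quad\Longrightarrow\quad\mathbb P'(\mathcal B_{\widehat w})\to0. \tag{12}$$

Apply (12) to deviations of $\|y-Aw\|^2/(M\sigma^2)$ and of $\|y\|^2/(M\tau_0(w)^2)$ from $1$. Apply it also to the events $\{\widehat w=w\}$, for those $w$ at which their $\mathbb P_w$-probability is at most $e^{-cN}$. After conditioning on an event of $\mathbb P'$-probability tending to one, we have, uniformly,
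$$\|y-A\widehat w\|^2\le M\sigma^2+o(N),\qquad\frac{\|\widehat w\|^2}N\to\mathbb EX_1^2,\qquad\mathbb P_w(\widehat w=w)\big|_{w=\widehat w}\ge e^{-o(N)}. \tag{13}$$

For $\theta\in\mathbb R^k$, let $\chi_\theta(v)$ be the empirical characteristic function of the length-$k$ windows of $v$. It is $O(N^{-1/2})$-Lipschitz in $v$. By (6) and Gaussian concentration, for each $\delta>0$,
$$\big|\chi_\theta(g_0)-e^{-\|\theta\|^2/2}\chi_\theta(w/\tau_0(w))\big|\le\delta$$
outside $\mathbb P_w$-probability $e^{-cN}$, uniformly in $w$.

This applies to $\widehat w$ by (12), and to $x$ by admissibility. Since $\tau_0(\widehat w)$ and $\tau_0(x)$ have the same limit, $\chi_\theta(\widehat w)-\chi_\theta(x)\to0$ in $\mathbb P'$-probability. By (T2) and (13), a uniformly placed window of $\widehat w$ converges in $W_2$ to $X^k$.

**Step 2: Upper bound on its MMSE curve.** Let $e_N(t)=\operatorname{mmse}'(\widehat w\mid h_t)$. Window estimators give $\limsup e_N\le\mathcal E$. If the output equals $w$, then $\tau_T(w)=\sigma$. So, by (13), Lemma C.1 applies for every $\lambda<\bar\lambda$. Hence
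$$\limsup e_N\le\mathcal M\ \text{ on }(0,\bar\lambda],\qquad e_N\to0\ \text{ on }(\bar\lambda,\infty). \tag{14}$$

**Step 3: Lower bound on its area.** Run first a program that approximates Phase 1, with block length $k$ and final value $\mu=\tau_K^{-2}$. Then run the given algorithm. Let $\pi$ be the full transcript, including $y$ and the seed. Let $U$ be its final left space, $d=\dim U=o(N)$, and $\tau(v)$ the final value of $\tau_j(v)$.

Under $\mathbb P_0$ the vector $y$ is independent of $A$, and $P_U^\perp AP_V^\perp$ is a fresh Gaussian matrix given $\pi$, where $V$ is the final right space. Integrating it out, the likelihood ratio of $\pi$ under $\mathbb P_v$ and $\mathbb P_0$ is $\exp(\|y\|^2/(2\sigma^2)-\mathcal L(v))$, where
$$\mathcal L(v)=(M-d)\log\frac{\tau(v)}\sigma+\frac{\|P_U(y-Av)\|^2}{2\sigma^2}.$$

For a random $v$ coupled to $\pi$ under $\mathbb P'$, the chain rule gives
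$$\mathbb E'\operatorname{KL}\big(\mathbb P'_{\pi\mid v}\,\|\,(\mathbb P_v)_\pi\big)=I'(v;\pi)+\mathbb E'\mathcal L(v)+(\text{a finite term not depending on }v).$$
The left side is always non-negative. For $v=x$ it is at most $\operatorname{KL}(\mathbb P'\|\mathbb P)=o(N)$. Taking $v=\widehat w+\xi/\sqrt\Lambda$, with $\xi$ an independent standard Gaussian vector, we obtain
$$I'(v;\pi)+\mathbb E'\mathcal L(v)\ge I'(x;\pi)+\mathbb E'\mathcal L(x)-o(N). \tag{15}$$

Consider the left side. We have $I'(v;\pi)\le I'(v;\widehat w)=\frac N2\int_0^\Lambda e_N$. Since $\widehat w$ was queried, the logarithmic term is at most $\|\xi\|^2/(2\Lambda\sigma^2)$. Also $\|P_UA\|_F^2\le d\|A\|^2=o(N)$. By (13), the left side is at most
$$\frac N2\int_0^\Lambda e_N+\frac N{2\Lambda\sigma^2}+\frac M2+o(N).$$

Now consider the right side. By (T3), blockwise estimators give $\operatorname{mmse}'(x\mid\pi,h_t)\le\mathcal E_k(t+\mu)+o(1)$. Together with Lemma C.2(a),
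$$I'(x;\pi)\ge I'(x;h_\Lambda)-I'(x;h_\Lambda\mid\pi)\ge\frac N2\int_0^\Lambda\big(\mathcal E(t)-\mathcal E_k(t+\mu)\big)\,dt-o(N).$$
By Lemma C.2(b) and (T3),
$$\mathbb E'\mathcal L(x)\ge\frac M2\Big(\log\frac1{\sigma^2\lambda_0}+\sigma^2\mu\Big)-o(N).$$

Insert these bounds in (15) and let $N\to\infty$. Then let $k\to\infty$ with $\mu\to\lambda_0$, and finally $\Lambda\to\infty$. Using (14) and $\mathcal E(t)\le1/t$,
$$\liminf\frac12\int_0^{\bar\lambda}e_N\ge\frac12\int_0^{\lambda_0}\mathcal E+\frac\kappa2\Big(\log\frac1{\sigma^2\lambda_0}+\sigma^2\lambda_0-1\Big)=\Phi_0.$$
With (14), this forces $e_N\to\mathcal M$ in $L^1(0,\bar\lambda)$.

**Step 4: Extracting side information.** Fix $k$, and let $W$ be a uniformly placed window of $\widehat w$. Let $\mathcal S_t$ consist of its position and the scalar observations, up to time $t$, of all entries outside it. This is side information for $W$. Its MMSE curve is $e_N(t)+o(1)$, because only $O(k)$ entries are weighted unevenly and each has MMSE at most $1/t$.

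By Step 1, we can couple $X^k$ to $W$ with $\|X^k-W\|_k\to0$. By Lemma A.1 and the continuity of $\mathcal C$, the MMSE curve of $X^k$ with the same side information converges to $\mathcal C$ on $(\lambda_0,\bar\lambda)$. So (5) holds for every $k$ and $\epsilon$. The source is matchable, a contradiction. ∎

## Appendix D: Proofs of Proposition 3 and Corollary 4

### D.1 Proof of Proposition 3

(i) Let $\mathcal S_\lambda$ contain the scalar observations of all source symbols outside the block. This gives the curve $\mathcal E$. In addition, reveal the block at an independent random time that exceeds $\lambda$ with probability $\mathcal C(\lambda)/\mathcal E(\lambda)$, for almost every $\lambda\in(\lambda_0,\bar\lambda)$. The resulting curve is $\mathcal C$.

For the second claim, fix $\sigma$. The function $\widehat\kappa(\lambda)=\kappa\mathcal E(\lambda)/\mathcal C(\lambda)$ does not depend on $\kappa$. Suppose that $\widehat\kappa(a)>\widehat\kappa(b)$ for some $\lambda_0\le a<b<\bar\lambda$, and consider the rate $\max(\kappa,\widehat\kappa(a))$. At this rate $\mathcal E\ge\mathcal C$ at $a$ or at $\lambda_0$, while $\mathcal E<\mathcal C$ at $b$. There is then a fixed point on each side of $b$, contrary to uniqueness.

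If $\kappa\sigma^2$ is held constant instead, the same argument shows that $\lambda(\mathcal E-\mathcal C)$ is non-decreasing on $[\lambda_0,\bar\lambda)$. It starts at zero and $\lambda\mathcal C$ decreases, so $\mathcal E/\mathcal C$ is again non-decreasing.

(ii) For some $k$, we have $\mathcal E_k<\mathcal C$ on a subinterval of $(\lambda_0,\bar\lambda)$. Side information can only lower $\mathcal E_k$, so (5) fails. For the second claim, note that $\Phi'=(\mathcal E-\mathcal C)/2$ almost everywhere and that $\Phi$ decreases up to $\lambda_0$.

(iii) Suppose otherwise. At nearby parameters we still have $\lambda_0<a$. We therefore obtain $\sigma$-fields $\mathcal S^{(n)}$ with
$$\operatorname{mmse}(X_1\mid h_a,\mathcal S^{(n)})\to\mathcal C(a),\qquad\operatorname{mmse}(X_1\mid h_b,\mathcal S^{(n)})\to\mathcal E(b).$$
The conditional laws of $X_1$ given $\mathcal S^{(n)}$ are tight random measures. Let $\nu$ be a subsequential limit. Its mean is the law of $X_1$.

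The MMSE in Gaussian noise is a bounded, weakly continuous function of the input law [25]. So knowing $\nu$ does not reduce the MMSE at $b$. Almost surely, $\nu$ then has the same posterior mean function as $X_1$. By Tweedie's formula it has the same output density, and by deconvolution it is the law of $X_1$. This gives $\mathcal C(a)=\mathcal E(a)$, a contradiction. ∎

### D.2 Proof of Corollary 4

We compare B-MCMC with a batched chain that uses few products. Every $n_0=\lceil r\log^2N\rceil$ updates, the batched chain stores its state $\widetilde w$ and computes $A^\top(y-A\widetilde w)$. Between these times it replaces $\|y-Aw\|^2$ by
$$\|y-A\widetilde w\|^2-2\langle A^\top(y-A\widetilde w),w-\widetilde w\rangle+\|w-\widetilde w\|^2.$$
It uses $O(N/\log^2N)$ products. Let it output a uniformly chosen visited state. By Theorem 2, the probability that $\mathcal T_N$ occurs and it visits an $\epsilon$-minimizer is at most $(rN+1)e^{-\epsilon N}$.

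Put $\mathsf G=A^\top A-I$. Condition on the event, of probability tending to one, that $\|\mathsf G\|=O(1)$ and $\sum_i\mathsf G_{ii}^2\le\log N$. The alphabet has diameter $O(\log N)$, so $\|w-\widetilde w\|^2=O(n_0\log^2N)$.

When entry $i$ is updated, the log-weights of the two chains differ by a function whose oscillation is
$$O\big(s\,|(\mathsf G(w-\widetilde w))_i|\log N+s\,|\mathsf G_{ii}|\log^2N\big).$$
By Hoeffding's lemma, the divergence between the two updates is at most the square of the oscillation.

If $m$ entries remain in the sweep, then $i$ is uniform among them. So the first term contributes $O(s^2n_0\log^4N/m)$ on average. Summing over $m$, the diagonal terms, and the sweeps, the divergence of the B-MCMC trajectory from the batched one is
$$O(rs^2n_0\log^5N)=O(r^2s^2\log^7N)=o(N).$$
An event of exponentially small probability under the batched chain therefore has vanishing probability under B-MCMC. Since $\mathbb P(\mathcal T_N)\to1$, the corollary follows. ∎

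## Bibliography

[1] J. Zhu, *Statistical Physics and Information Theory Perspectives on Linear Inverse Problems*, Ph.D. dissertation, North Carolina State University, 2017, arXiv:1705.05070.

[2] J. Zhu, D. Baron, and M. F. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," *IEEE Trans. Signal Process.*, 2015.

[3] D. L. Donoho, "The Kolmogorov sampler," Stanford Statistics Tech. Rep. 2002-4, 2002.

[4] S. Jalali and T. Weissman, "Rate-distortion via Markov chain Monte Carlo," *Proc. ISIT*, 2008.

[5] S. Jalali and H. V. Poor, "Universal compressed sensing," arXiv:1406.7807.

[6] S. Jalali, "Theoretical links between universal and Bayesian compressed sensing algorithms," arXiv:1801.01069.

[7] S. Jalali and A. Maleki, "New approach to Bayesian high-dimensional linear regression," *Inf. Inference*, 2018.

[8] Y. Ma, J. Zhu, and D. Baron, "Approximate message passing algorithm with universal denoising and Gaussian mixture learning," *IEEE Trans. Signal Process.*, 2016.

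[9] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[10] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. STOC*, 2018.

[12] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *Proc. FOCS*, 2019.

[13] B. Huang, M. Sellke, and N. Sun, "Algorithmic threshold for high-dimensional projection pursuit I: General theory," arXiv:2608.29416.

[14] H. Cui, Z. Yu, and J. Liu, "Sampling from the random linear model via stochastic localization up to the AMP threshold," arXiv:2407.10763.

[15] D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová, "Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective," *Proc. Nat. Acad. Sci.*, 2024.

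[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[17] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889.

[18] L. Liu, C. Liang, J. Ma, and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, 2021.

[19] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *Proc. FOCS*, 2008.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[21] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, 2019; G. Reeves and H. D. Pfister, arXiv:1607.02524.

[22] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

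[23] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[24] A. R. Barron, "The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem," *Ann. Probab.*, 1985.

[25] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.
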